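# EXACT BOUNDS FOR STOCHASTIC LINEAR PROGRAMS VIA BOUNDED INDEPENDENCE, UP TO A DILATION OF THE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual SDDP replaces the Monte Carlo upper bound of stochastic dual dynamic programming (SDDP) by an exact one, but it may need exponentially many cuts in the state dimension. We show that exact bounds escape this curse when accuracy is measured by a dilation of the noise. We consider risk neutral multistage linear programs with bounded variables and a known exact penalty, whose right-hand side is a sum of independent random factors with $N$ atoms in total. Let $v(\sigma)$ be the penalized value when the centered noise is multiplied by $\sigma$, and let $\Gamma$ be the magnitude of the data. Take *any* weighted set of scenarios on which the factors are $k$-wise independent, with $k$ of order $\delta^{-3}\ln^6(N\Gamma/\varepsilon)$. We prove that an explicit convex program on these scenarios has value between $v(1-\delta)-\varepsilon$ and $v(1+\delta)+\varepsilon$. This gives a deterministic algorithm, polynomial in $N^k$ and in the input length, that computes exact lower and upper bounds within this range, in any state dimension and for any horizon. It also gives a simulation test for arbitrary policies that never errs. The main tool is a new approximation theorem: after smoothing, a bounded nonnegative function of independent variables is close in $L^2$ to a sum of squares of polylogarithmic degree. The result is false without the dilation, and false for convex costs given by an oracle.

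**Key words.** stochastic programming, SDDP, exact bounds, bounded independence, sums of squares

**AMS subject classifications.** 90C15, 90C39, 90C60, 68Q87

## 1. Introduction

The value of a multistage stochastic program is an expectation over exponentially many scenarios. This paper asks how many of them must be examined to bound that value with certainty.

### 1.1. Stochastic optimization problem and noise amplitude

We stack the states and controls of all stages in one vector $Z\in[0,1]^n$. The noise consists of *factors* $\xi_1,\dots,\xi_r$, which are random vectors in $\mathbb R^m$, and we set $W=\xi_1+\dots+\xi_r$. Decision $j$ is taken after the factors in a set $I_j\subset\{1,\dots,r\}$ have been observed. A *policy* is a random vector $Z\in[0,1]^n$ such that each $Z_j$ is a function of $(\xi_i)_{i\in I_j}$. The problem is

$$\min_{Z\text{ policy}}\ \mathbb E[c^\top Z]\qquad\text{s.t.}\qquad MZ\le b+W, \tag{1.1}$$

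where $c$, $M$, and $b$ are deterministic.

**Assumption 1.1** (discrete independent factors). The factors are independent and centered, and $\xi_i$ has finite support $\Xi_i$. We set $N=\sum_i|\Xi_i|\ge2$.

The model of Leclère, Carpentier, Chancelier, Lenoir, and Pacaud [22] has this form, with one factor per stage. One rescales the bounded variables, splits the dynamics into two inequalities, moves the mean of the noise into $b$, and represents the final cost by an epigraph variable. Problem (1.1) also allows many factors per stage and linear autoregressive noise.

For a penalty $L>0$ and an *amplitude* $\sigma\ge0$, let

$$\varphi(z,w)=c^\top z+L\,\|(Mz-b-w)^+\|_1,\qquad v(\sigma)=\min_{Z\text{ policy}}\mathbb E\,\varphi(Z,\sigma W). \tag{1.2}$$

The function $v$ is convex, because $\varphi$ is. Jensen's inequality gives $v\ge v(0)$, so $v$ is nondecreasing.

**Assumption 1.2** (exact penalty). The value of problem (1.1) is $v(1)$.

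This holds if (1.1) has an optimal multiplier process bounded by $L$. Thus $L$ plays the role of the Lipschitz constants required in [22]. Our results concern $v$, and Assumption 1.2 serves only to identify $v(1)$ with the value of (1.1).

To measure the data, we define for each row $a$ and each column $j$

$$\beta_a=\sum_j|M_{aj}|+|b_a|+4\max|W_a|,\qquad \kappa_j=|c_j|+L\sum_a|M_{aj}|,$$

and we fix a number $\Gamma\ge\|c\|_1+L\sum_a\beta_a$. The function $\varphi$ is $\kappa_j$-Lipschitz in $z_j$, and $\sum_j\kappa_j\le\Gamma$.

### 1.2. Exact bounds and their cost

The SDDP algorithm [30] produces an exact lower bound. Its upper bound is usually estimated by simulation, so the resulting stopping tests can err [14]. Exact upper bounds are obtained from inner approximations of the Bellman functions in [31, 3]. In [22] they are obtained by running SDDP on the Fenchel conjugates of these functions, which also yields a strategy with guaranteed cost. This approach was developed further in [11, 7].

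The known guarantees for such methods are exponential. The iteration bounds of [20, 33] grow exponentially with the state dimension. So does the recent bound of [21], which is polynomial in the horizon under random sampling. The bound of [2] is dimension-free for strongly convex costs, but doubly exponential in the horizon. The dimension-free method of [32] is randomized, and the deterministic approximation scheme of [12] needs a scalar state. Primal and dual decision rules [19, 1] give exact bounds in high dimension, but we know of no general dimension-free estimate of their gap.

A different tradition replaces the noise by a small set of scenarios with the right moments [15]. In complexity theory this idea is called bounded independence. It is known to preserve the expectation of bounded-depth circuits [4, 5] and of halfspaces [8]. Other deterministic constructions handle polytopes given by their facets [29] and Gaussian expectations of a maximum of listed linear functions [26]. These results do not cover the value function of a linear program, which may have exponentially many pieces. Nor do they address nonanticipativity.

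### 1.3. Contents of the paper

Section 2 is self-contained. It proves that a smoothed nonnegative function is close to a sum of squares of low degree (Theorem 2.2). From this we construct two operators that carry functions between the true law and any $k$-wise independent law while nearly preserving nonnegativity.

Section 3 contains the main result, Theorem 3.1. Under Assumption 1.1, every $k$-wise independent law with $k$ of order $\delta^{-3}\ln^6(N\Gamma/\varepsilon)$ determines $v(1)$, up to a dilation of the noise by $1\pm\delta$ and an additive error $\varepsilon$. We deduce a deterministic algorithm for exact bounds (Theorem 3.3). It runs in quasi-polynomial time when $1/\delta$ and $\ln(\Gamma/\varepsilon)$ are polylogarithmic in the input length. To our knowledge, no earlier method gives exact bounds with such a guarantee when both the state dimension and the horizon are large. We also obtain an exact version of the Monte Carlo test (Corollary 3.4).

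Section 4 converts the dilation into a relative gap and discusses feasible strategies. Section 5 shows that SDDP, dual SDDP, and all methods that use only an oracle for a convex cost can need exponential work for the same guarantee. It also shows that Theorem 3.1 fails without the dilation.

These are complexity results. The constants are large, and we do not propose the algorithm for practical use.

### 1.4. Notation

- $\mathbb P$ is the law of $\xi=(\xi_1,\dots,\xi_r)$ on $\Xi=\prod_i\Xi_i$.
- $\mathbb E$ and $\|\cdot\|_p$ refer to $\mathbb P$, or to the standard Gaussian measure for functions of Gaussian variables.
- $\mathbb E_{\mathbb Q}$ and $\|\cdot\|_{\mathbb Q}$ are the expectation and the $L^2$ norm under another law $\mathbb Q$.
- $x^+$ and $x^-$ are the positive and negative parts of $x$, and $\operatorname{clip}(x)$ is its projection on $[0,1]$.
- $|A|$ is the Euclidean (Hilbert–Schmidt) norm of a tensor $A$.

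## 2. Smoothing operators and bounded independence

### 2.1. The formalism

For each factor, fix an orthonormal basis of functions on $\Xi_i$ that contains the constant $1$. Products of one basis function per factor form an orthonormal basis of $L^2(\mathbb P)$. For such a product $\chi$, let $\operatorname{var}(\chi)$ be the set of factors on which it depends, and let $\deg\chi=|\operatorname{var}(\chi)|$.

Let $\mathcal P_d$ be the span of the $\chi$ of degree at most $d$, and let $\Pi_d$ be the orthogonal projection on it. Equivalently, $\mathcal P_d$ is spanned by the functions of at most $d$ factors. In particular $\mathcal P_d\cdot\mathcal P_{d'}\subset\mathcal P_{d+d'}$.

For $\rho\in[0,1]$, the *smoothing operator* is defined by $\mathcal S_\rho\chi=\rho^{\deg\chi}\chi$. The number $\mathcal S_\rho y(x)$ is the mean of $y$ when each coordinate of $x$ is kept with probability $\rho$ and redrawn otherwise [28, Chapter 8]. Hence $\mathcal S_\rho$ preserves nonnegativity. Moreover $\mathcal S_\rho\mathcal S_{\rho'}=\mathcal S_{\rho\rho'}$ and $\mathcal S_\rho W=\rho W$.

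**Definition 2.1.** *A law $\mathbb Q$ on $\Xi$ is* $k$-wise independent *if its marginal on any set of at most $k$ factors is that of $\mathbb P$. Equivalently, $\mathbb E_{\mathbb Q}=\mathbb E$ on $\mathcal P_k$.*

It is elementary that $\mathcal S_\rho y$ is close in $L^2(\mathbb P)$ to its truncation $\Pi_d\mathcal S_\rho y$. This does not control the truncation under $\mathbb Q$, whose support may have exponentially small $\mathbb P$-measure. For that purpose we need an approximation that is nonnegative *everywhere*.

**Theorem 2.2.** *There is an absolute constant $C_0$ with the following property. For all $\delta,\eta\in(0,1/2]$ and $y:\Xi\to[0,1]$, there is a sum $q$ of squares of elements of $\mathcal P_h$, with $h\le C_0\,\delta^{-3}\ln^6(N/\eta)$, such that*

$$\|\mathcal S_{1-\delta}\,y-q\|_2\le\eta .$$

The closest result we know is in [24], where densities of high entropy are approximated by low-degree sums of squares. There the approximation holds against low-degree test functions, and the degree is polynomial in the inverse accuracy. We need approximation in norm, with a degree polylogarithmic in $1/\eta$.

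### 2.2. Square roots in Gaussian space

We first prove a Gaussian version, in arbitrary finite dimension. Let $J_i$ be the projection on the $i$th Hermite chaos, and let $\mathcal H_h$ be the space of real polynomials of degree at most $h$. The Ornstein–Uhlenbeck semigroup is

$$U_ty(x)=\sum_{i\ge0}e^{-ti}J_iy(x)=\mathbb E\,y\big(e^{-t}x+\sqrt{1-e^{-2t}}\,G\big),$$

where $G$ is standard Gaussian. We use two classical facts [16]. The first is hypercontractivity:

$$\|U_tu\|_{p'}\le\|u\|_p\qquad\text{if } 1<p\le p' \text{ and } e^{-2t}\le\frac{p-1}{p'-1}. \tag{2.1}$$

The second holds for smooth $F$ with bounded derivatives:

$$\mathbb E|\nabla^\nu F|^2=\sum_i i(i-1)\cdots(i-\nu+1)\,\|J_iF\|_2^2 . \tag{2.2}$$

Write $\Delta_h(u)$ for the distance in $L^4$ from $u$ to $\mathcal H_h$. The next two lemmas are proved in Appendix A.

**Lemma 2.3.** *For $\tau\in(0,1]$ and $u\in L^4$, we have $\Delta_h(U_\tau u)\le e^{-h\tau^{3/2}/7}\,\Delta_h(u)$.*

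This is a dual Gaussian form of the heat smoothing estimates of Mendel and Naor [27] and of Eskenazis and Ivanisvili [9]. Our proof follows their complex-analytic method.

**Lemma 2.4.** *Let $t\in(0,1]$, $\eta\in(0,1/3]$, and $\lambda=\ln(1/\eta)$. Let $y$ be measurable with values in $[\eta,1]$, and set $F=\sqrt{U_ty}$ and $s=\frac18\sqrt{2t/\lambda}$. Then $|\nabla^\nu F(x)|\le\nu!\,s^{-\nu}$ for all $x$ and all $\nu\ge1$.*

The proof applies the level-$j$ inequalities [28, Chapter 9] locally. A related comparison between derivatives and values underlies [17].

**Proposition 2.5.** *Let $t\in(0,1]$ and $\eta\in(0,1/3]$, and let $y$ be measurable with values in $[0,1]$. There is a polynomial $P$ of degree $O\big((\ln^3(1/\eta)/t)^{3/2}\big)$ such that $\|U_ty-P^2\|_2\le4\eta$. The implied constant is absolute.*

*Proof.* Replace $y$ by $\eta+(1-\eta)y$, which changes $U_ty$ by at most $\eta$. Let $F$ and $s$ be as in Lemma 2.4, and set

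$$\nu=\lceil\log_2(1/\eta)\rceil+1,\qquad \mu=2^{11}\nu^2/s^2,\qquad \tau=\frac1{32\mu},\qquad h=\lceil5\tau^{-3/2}\rceil .$$

Then $h$ has the announced order.

For $i\ge\mu\ge2\nu$, the weight in (2.2) is at least $(\mu/2)^\nu$. Lemma 2.4 therefore gives

$$\sum_{i\ge\mu}\|J_iF\|_2^2\le\Big(\frac{2\nu^2}{\mu s^2}\Big)^\nu=2^{-10\nu}.$$

Let $u=(I-U_\tau)^\nu F$. Since $0\le F\le1$, we have $\|u\|_\infty\le2^\nu$. Splitting the Hermite expansion at $\mu$, we also have

$$\|u\|_2^2=\sum_i(1-e^{-\tau i})^{2\nu}\|J_iF\|_2^2\le(\tau\mu)^{2\nu}+2^{-10\nu}=2\cdot2^{-10\nu}.$$

Hence $\|u\|_4^4\le\|u\|_\infty^2\|u\|_2^2\le2\cdot2^{-8\nu}$.

By Lemma 2.3 and the choice of $h$, we have $\Delta_h(U_\tau w)\le\frac12\Delta_h(w)$ for all $w\in L^4$. As $\Delta_h$ is a seminorm, it follows that $\Delta_h(w)\le2\Delta_h((I-U_\tau)w)$. Applying this $\nu$ times, we get

$$\Delta_h(F)\le2^\nu\|u\|_4\le2^{1/4}\,2^{-\nu}\le\eta .$$

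Take $P\in\mathcal H_h$ with $\|F-P\|_4\le\eta$. Then $\|F^2-P^2\|_2\le\|F-P\|_4\|F+P\|_4\le\eta(2+\eta)\le3\eta$. ∎

### 2.3. From Gaussian to discrete factors

We encode a discrete variable as the position of the largest coordinate of a Gaussian vector. The following lemma is proved in Appendix B.

**Lemma 2.6.** *Let $G$ and $G''$ be independent standard Gaussian vectors in $\mathbb R^D$, $D\ge2$, and let $G'=e^{-t}G+\sqrt{1-e^{-2t}}\,G''$. The largest coordinates of $G$ and $G'$ have different positions with probability at most $\sqrt{2t\ln D}$.*

*Proof of Theorem 2.2.* Set

$$\rho=1-\delta,\qquad\eta'=\eta/6,\qquad D=\lceil N/\eta'^2\rceil,\qquad t=\frac{\delta^2}{8\ln D}.$$

Let $G=(G_1,\dots,G_r)$ consist of independent standard Gaussian vectors in $\mathbb R^D$. Let $A_i$ be the position of the largest coordinate of $G_i$. Then $A=(A_1,\dots,A_r)$ is uniform on $\{1,\dots,D\}^r$. We denote the smoothing operators of this uniform law by $\tilde{\mathcal S}$.

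*Step 1: coupling.* By rounding probabilities to multiples of $1/D$, choose maps $\theta_i:\{1,\dots,D\}\to\Xi_i$ such that the laws of $\theta_i(A_i)$ and $\xi_i$ are within $|\Xi_i|/D$ in total variation. Generate $\xi_i$ from $A_i$ by a maximal coupling, using independent extra randomness.

The pairs $(G_i,\xi_i)$ are then independent, and $\xi$ is conditionally independent of $G$ given $A$. The event $\xi\ne\theta(A)$ has probability at most $N/D\le\eta'^2$. Let $\tilde y=y\circ\theta$. The laws used for redrawing in $\mathcal S_\rho$ and $\tilde{\mathcal S}_\rho$ differ by at most $\eta'^2$ in total, so $|\tilde{\mathcal S}_\rho\tilde y-(\mathcal S_\rho y)\circ\theta|\le\eta'^2$ everywhere. Therefore

$$\|\tilde{\mathcal S}_\rho\tilde y(A)-\mathcal S_\rho y(\xi)\|_2\le\eta'^2+\eta'\le2\eta'. \tag{2.3}$$

*Step 2: factorization through $U_t$.* Perturb each $G_i$ as in Lemma 2.6, and let $p$ be the probability that $A_i$ changes. By symmetry, the induced transition on $A$ is that of $\tilde{\mathcal S}_{\rho_1}$, where

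$$1-\rho_1=\frac{pD}{D-1}\le2\sqrt{2t\ln D}=\delta .$$

Thus $\rho\le\rho_1$, and $\bar y(G)=\tilde{\mathcal S}_{\rho/\rho_1}\tilde y(A)$ takes values in $[0,1]$. It satisfies $\mathbb E[U_t\bar y(G)\mid A]=\tilde{\mathcal S}_\rho\tilde y(A)$.

Proposition 2.5 provides a polynomial $P$ of degree $h=O(\delta^{-3}\ln^6(N/\eta))$ with $\|U_t\bar y-P^2\|_2\le4\eta'$. Define $q(\xi)=\mathbb E[P(G)^2\mid\xi]$. By conditional independence,

$$\mathbb E[U_t\bar y(G)\mid\xi]=\mathbb E[\tilde{\mathcal S}_\rho\tilde y(A)\mid\xi].$$

Conditional expectation is a contraction in $L^2$, so (2.3) gives $\|q-\mathcal S_\rho y\|_2\le6\eta'=\eta$.

*Step 3: $q$ is a sum of squares.* For each $i$ and each $x_i\in\Xi_i$, draw independently a vector $G_i^{x_i}$ from the law of $G_i$ given $\xi_i=x_i$. Then

$$q(x)=\mathbb E\,P(G_1^{x_1},\dots,G_r^{x_r})^2 .$$

Each monomial of $P$ involves at most $h$ of the vectors $G_i$. So for every outcome of the draw, the map $x\mapsto P(G_1^{x_1},\dots,G_r^{x_r})$ belongs to $\mathcal P_h$. Hence $q$ is a positive semidefinite quadratic form in a basis of $\mathcal P_h$, that is, a finite sum of squares. ∎

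### 2.4. Transfer operators

Let $\mathbb Q$ be $2d$-wise independent, with $d\ge1$. The $\chi$ of degree at most $d$ are then orthonormal in $L^2(\mathbb Q)$. For a function $w$ on the support of $\mathbb Q$ and a function $y$ on $\Xi$, define

$$\mathcal Rw=\sum_{\deg\chi\le d}\rho^{\deg\chi}\,\mathbb E_{\mathbb Q}[w\chi]\,\chi,\qquad \mathcal R^*y=\Pi_d\mathcal S_\rho y .$$

These operators are adjoint: $\mathbb E[y\,\mathcal Rw]=\mathbb E_{\mathbb Q}[w\,\mathcal R^*y]$. Both fix the constants and send $W$ to $\rho W$. In particular, $\mathbb E\,\mathcal Rw=\mathbb E_{\mathbb Q}w$ and $\mathbb E_{\mathbb Q}\mathcal R^*y=\mathbb E\,y$.

**Proposition 2.7.** *Let $\delta,\eta\in(0,1/2]$, $\rho=1-\delta$, and $d\ge\delta^{-1}\ln(1/\eta)$. Let $\mathbb Q$ be $k$-wise independent, with $k\ge\max\{2d,\ 4C_0\delta^{-3}\ln^6(N/\eta)\}$. Then the following hold.*

(i) *If $0\le y\le1$, then $\|\mathcal R^*y-\operatorname{clip}(\mathcal R^*y)\|_{\mathbb Q}\le3\eta$.*

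(ii) *For every $y$, $\ \mathbb E_{\mathbb Q}(\mathcal R^*y)^+\le\mathbb E\,y^++6\eta\|y\|_\infty$.*

(iii) *For every $w$, $\ \mathbb E(\mathcal Rw)^+\le\mathbb E_{\mathbb Q}w^++3\eta\|w\|_\infty$.*

*Proof.* (i) We have $\|\mathcal R^*y-\mathcal S_\rho y\|_2\le\rho^d\le\eta$. With $q$ from Theorem 2.2, this gives $\|\mathcal R^*y-q\|_2\le2\eta$. The function $(\mathcal R^*y-q)^2$ belongs to $\mathcal P_k$, so $\|\mathcal R^*y-q\|_{\mathbb Q}\le2\eta$ as well. Since $q\ge0$ everywhere, $\|(\mathcal R^*y)^-\|_{\mathbb Q}\le2\eta$. The same argument for $1-y$ gives $\|(\mathcal R^*y-1)^+\|_{\mathbb Q}\le2\eta$. These two functions have disjoint supports, and $2\sqrt2\le3$.

(ii) Let $p_\pm=\mathcal R^*(y^\pm)$. Then $(\mathcal R^*y)^+\le p_++(p_+)^-+(p_-)^-$. The first term has $\mathbb Q$-mean $\mathbb E\,y^+$. By (i), each of the other two has $\mathbb Q$-mean at most $3\eta\|y\|_\infty$.

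(iii) Let $y$ equal $1$ on $\{\mathcal Rw>0\}$ and $0$ elsewhere. By (i),

$$\mathbb E(\mathcal Rw)^+=\mathbb E_{\mathbb Q}[w\,\mathcal R^*y]\le\mathbb E_{\mathbb Q}[w\operatorname{clip}(\mathcal R^*y)]+3\eta\|w\|_\infty\le\mathbb E_{\mathbb Q}w^++3\eta\|w\|_\infty .\qquad∎$$

## 3. Exact bounds from a fixed set of scenarios

### 3.1. The scenario program

A *plan* is any map $Z$ from the support of $\mathbb Q$ to $[0,1]^n$. It need not be nonanticipative. On a small set of scenarios, nonanticipativity would be of little use anyway, since the past usually identifies the scenario. We measure foresight instead through correlations:

$$e_j(w)=\Bigg(\sum_{\deg\chi\le d,\ \operatorname{var}(\chi)\not\subset I_j}\mathbb E_{\mathbb Q}[w\chi]^2\Bigg)^{1/2}.$$

This is a seminorm, and $e_j(w)\le\|w\|_{\mathbb Q}$ by Bessel's inequality. It vanishes on the elements of $\mathcal P_d$ that depend only on the factors in $I_j$. The *scenario program* is

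$$v_{\mathbb Q}(\sigma)=\min_{Z\text{ plan}}J_{\mathbb Q}(Z,\sigma),\qquad J_{\mathbb Q}(Z,\sigma)=\mathbb E_{\mathbb Q}\,\varphi(Z,\sigma W)+\sum_j\kappa_j\,e_j(Z_j). \tag{3.1}$$

It is a second-order cone program with one decision vector per scenario. Penalties on foresight are the basis of information relaxation [6], where they give lower bounds. Here they will also give upper bounds.

To a plan $Z$ we associate the policy

$$Z^\sharp_j=\operatorname{clip}(Y_j'),\qquad Y'_j=\sum_{\deg\chi\le d,\ \operatorname{var}(\chi)\subset I_j}\rho^{\deg\chi}\,\mathbb E_{\mathbb Q}[Z_j\chi]\,\chi . \tag{3.2}$$

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let Assumption 1.1 hold. Let $\delta\in(0,1/2]$ and $\varepsilon\in(0,\Gamma]$, and set $\rho=1-\delta$ and $\ell=\ln(12N\Gamma/\varepsilon)$. Let*

$$d\ge\ell/\delta,\qquad k\ge\max\{2d,\ C\delta^{-3}\ell^6\}.$$

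*Then the following hold for every $\sigma\in[0,2]$ and every $k$-wise independent law $\mathbb Q$.*

(a) *Every plan $Z$ satisfies $\mathbb E\,\varphi(Z^\sharp,\rho\sigma W)\le J_{\mathbb Q}(Z,\sigma)+\varepsilon$.*

(b) *There is a policy $Z$, which does not depend on $\mathbb Q$, such that $J_{\mathbb Q}(Z,\sigma)\le v(\sigma/\rho)+\varepsilon$.*

*Consequently,*

$$v(\rho\sigma)-\varepsilon\ \le\ v_{\mathbb Q}(\sigma)\ \le\ v(\sigma/\rho)+\varepsilon . \tag{3.3}$$

*Proof.* Take $C=4C_0$ and $\eta=\varepsilon/(12\Gamma)$, so that Proposition 2.7 applies. All amplitudes below are at most $4$. For $z\in[0,1]^n$ and such an amplitude $\sigma'$, row $a$ of $Mz-b-\sigma'W$ is bounded in absolute value by $\beta_a$.

(a) Let $Y=\mathcal RZ$, coordinate by coordinate. Then $\mathbb E\,c^\top Y=\mathbb E_{\mathbb Q}c^\top Z$ and

$$MY-b-\rho\sigma W=\mathcal R(MZ-b-\sigma W).$$

Applying Proposition 2.7(iii) to each row gives

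$$\mathbb E\,\varphi(Y,\rho\sigma W)\le\mathbb E_{\mathbb Q}\,\varphi(Z,\sigma W)+3\eta\Gamma .$$

Applying it to the nonpositive functions $-Z_j$ and $Z_j-1$ gives $\mathbb E|Y_j-\operatorname{clip}(Y_j)|\le6\eta$.

By orthonormality, $\|Y_j-Y'_j\|_2\le e_j(Z_j)$. Since clipping is 1-Lipschitz, we obtain $\mathbb E|Z_j^\sharp-Y_j|\le e_j(Z_j)+6\eta$. Finally, $\varphi$ is $\kappa_j$-Lipschitz in $z_j$, so

$$\mathbb E\,\varphi(Z^\sharp,\rho\sigma W)\le J_{\mathbb Q}(Z,\sigma)+9\eta\Gamma .$$

(b) Let $Z^\star$ be an optimal policy for $v(\sigma/\rho)$. Set $Y=\mathcal R^*Z^\star$ and $Z=\operatorname{clip}(Y)$. Each $Y_j$ belongs to $\mathcal P_d$ and depends only on the factors in $I_j$. Hence $Z$ is a policy and $e_j(Y_j)=0$. Moreover $\mathbb E_{\mathbb Q}c^\top Y=\mathbb E\,c^\top Z^\star$ and

$$MY-b-\sigma W=\mathcal R^*\big(MZ^\star-b-(\sigma/\rho)W\big).$$

Proposition 2.7(ii) gives $\mathbb E_{\mathbb Q}\,\varphi(Y,\sigma W)\le v(\sigma/\rho)+6\eta\Gamma$.

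Proposition 2.7(i) gives $\|Z_j-Y_j\|_{\mathbb Q}\le3\eta$. So replacing $Y$ by $Z$ raises the mean cost by at most $3\eta\Gamma$, and $e_j(Z_j)\le3\eta$. Altogether $J_{\mathbb Q}(Z,\sigma)\le v(\sigma/\rho)+12\eta\Gamma$. ∎

Part (b) is also a robustness statement. One policy costs at most $v(\sigma/\rho)+\varepsilon$ under all $k$-wise independent laws, however their higher-order dependence is chosen.

**Corollary 3.2** (bounded independence suffices for linear programs). *Let $g(w)=\min_{z\in[0,1]^n}\varphi(z,w)$. Under the assumptions of Theorem 3.1,*

$$\mathbb E\,g(\rho\sigma W)-\varepsilon\ \le\ \mathbb E_{\mathbb Q}\,g(\sigma W)\ \le\ \mathbb E\,g(\sigma W/\rho)+\varepsilon .$$

*Proof.* Take $I_j=\{1,\dots,r\}$ for all $j$. Then $e_j=0$, and both minimizations decompose by scenario. ∎

In a two-stage problem, the corollary applies to the recourse function at each first-stage decision, with the same $\Gamma$. So the ordinary scenario approximation, with $\mathbb P$ replaced by $\mathbb Q$, already satisfies (3.3).

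### 3.2. A deterministic algorithm

We build $\mathbb Q$ by the method of Koller and Megiddo [18]. Suppose that a $k$-wise independent law on the first $i$ factors has been found. Its product with the law of $\xi_{i+1}$ is again $k$-wise independent.

The weights of this product solve a linear system with at most $(N+1)^k$ equations. The coefficients are $0$ or $1$, and each right-hand side is a product of at most $k$ probabilities. We replace the weights by a basic nonnegative solution on the same support. This leaves at most $(N+1)^k$ scenarios. The lengths of the weights do not accumulate from one step to the next, since they are bounded in terms of the system alone.

---

**Algorithm 3.1** Exact bounds by bounded independence.

**Data:** problem (1.2), tolerances $\delta\in(0,1/2]$ and $\varepsilon\in(0,\Gamma]$

1. Set $\rho\leftarrow1-\delta/3$. Choose $d$ and $k$ as in Theorem 3.1 for the tolerances $\delta/3$ and $\varepsilon/3$.
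2. Build a $k$-wise independent law $\mathbb Q$ with at most $(N+1)^k$ scenarios.
3. For $\sigma\in\{\rho,1/\rho\}$, compute a plan $Z^\sigma$ and a number $J^\sigma$ with $J_{\mathbb Q}(Z^\sigma,\sigma)\le J^\sigma\le v_{\mathbb Q}(\sigma)+\varepsilon/3$.
4. Return $\underline v=J^\rho-2\varepsilon/3$, $\ \overline v=J^{1/\rho}+\varepsilon/3$, and the policy $(Z^{1/\rho})^\sharp$.

---

**Theorem 3.3.** *Let Assumption 1.1 hold, with rational data. Algorithm 3.1 is deterministic. It runs in time polynomial in the input length and in $N^k$, where $k=O\big(\delta^{-3}\ln^6(N\Gamma/\varepsilon)\big)$. Its output satisfies*

$$v(1-\delta)-\varepsilon\ \le\ \underline v\ \le\ v(1)\ \le\ \overline v\ \le\ v(1+\delta)+\varepsilon , \tag{3.4}$$

*and the returned policy has expected penalized cost at most $\overline v$ at amplitude $1$. Under Assumption 1.2, $\underline v$ and $\overline v$ are exact bounds for problem (1.1).*

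*Proof.* By (3.3),

$$v(\rho^2)-\varepsilon\le v_{\mathbb Q}(\rho)-2\varepsilon/3\le\underline v\le v_{\mathbb Q}(\rho)-\varepsilon/3\le v(1).$$

By Theorem 3.1(a), the returned policy costs at most $\overline v$, so $v(1)\le\overline v$. By (3.3) again, $\overline v\le v_{\mathbb Q}(1/\rho)+2\varepsilon/3\le v(\rho^{-2})+\varepsilon$. Since $\rho^2\ge1-\delta$ and $\rho^{-2}\le1+\delta$, monotonicity of $v$ gives (3.4).

Step 2 solves $r$ linear programs of size polynomial in $N^k$ and in the input length. There are at most $(N+1)^d$ functions $\chi$ of degree at most $d$. If we use orthogonal rational bases in place of orthonormal ones, then $e_j^2$ is an explicit rational quadratic form and (3.2) is a rational formula. Step 3 therefore minimizes an explicit convex function over a cube of dimension at most $n(N+1)^k$. The ellipsoid method does this in polynomial time [10, Chapter 4]. ∎

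The law $\mathbb Q$ depends on the problem only through $k$ and the probabilities of the atoms. The same scenarios therefore serve for every initial state and all data of magnitude at most $\Gamma$. If $L$ must be exponentially large in the horizon, however, the running time estimate is no better than enumeration.

### 3.3. An exact version of the Monte Carlo test

Theorem 3.1(a) applies to the decisions obtained by simulating any policy, such as that of SDDP, on the scenarios of $\mathbb Q$. Randomization then affects how tight the bound is, but not its validity.

**Corollary 3.4.** *Take the parameters of Theorem 3.1, and let $Z$ be any policy. Let $\mathbb Q_1,\dots,\mathbb Q_S$ be independent random laws, each of them $k$-wise independent and with mean $\mathbb P$. Let $\mathbb Q$ be their average, and set $B=J_{\mathbb Q}(Z,1/\rho)+\varepsilon$. Then $v(1)\le B$ for every outcome, and the mean of $B$ is at most*

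$$\mathbb E\,\varphi(Z,W/\rho)+\varepsilon+\Gamma/\sqrt S .$$

*Proof.* The law $\mathbb Q$ is $k$-wise independent, so the first claim is Theorem 3.1(a). The mean of $\mathbb E_{\mathbb Q}\varphi(Z,W/\rho)$ is $\mathbb E\,\varphi(Z,W/\rho)$.

Fix $j$, and consider for each $s$ the vector of the numbers $\mathbb E_{\mathbb Q_s}[Z_j\chi]$ with $\deg\chi\le d$ and $\operatorname{var}(\chi)\not\subset I_j$. These $S$ vectors are independent. They have norm at most $1$ by Bessel's inequality. They are centered, because $Z_j$ depends only on the factors in $I_j$. Hence $e_j(Z_j)^2$ has mean at most $1/S$. ∎

When the atoms of each factor are equiprobable, as in a sample average approximation, such random laws are easy to obtain. One applies an independent uniform cyclic shift to each coordinate of a fixed $k$-wise independent law.

## 4. Size of the gap and feasible strategy

### 4.1. From dilation to relative error

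The gap left by Theorem 3.3 is governed by the sensitivity of the value to the amplitude of the noise.

**Corollary 4.1.** *The bounds of Theorem 3.3 satisfy*

$$\overline v-\underline v\le2\delta\,\big(v(2)-v(1)\big)+2\varepsilon .$$

*If $v(1+\gamma)\le0$ for some $\gamma\ge\delta$, then $\overline v-\underline v\le2(\delta/\gamma)\,|v(1)|+2\varepsilon$.*

*Proof.* By convexity, for every $\gamma\ge\delta$,

$$v(1)-v(1-\delta)\le v(1+\delta)-v(1)\le(\delta/\gamma)\big(v(1+\gamma)-v(1)\big).$$

Both claims now follow from (3.4). ∎

The second case covers profit maximization problems in which staying idle costs nothing and remains feasible at amplitude $1+\gamma$. For an arbitrary instance, the gap is small at most amplitudes, relative to the cost of uncertainty $v(\sigma)-v(0)$.

**Proposition 4.2.** *Let $\alpha,\gamma\in(0,1]$, $\varepsilon\in(0,\Gamma]$, and $0<\delta\le\alpha\gamma/\big(12\ln(1+\Gamma/\varepsilon)\big)$. For all $\sigma\in[1/2,1]$ outside a fraction $\alpha$ of this interval,*

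$$v\big((1+\delta)\sigma\big)-v\big((1-\delta)\sigma\big)\le\gamma\,\big(v(\sigma)-v(0)+\varepsilon\big).$$

*At these amplitudes, Algorithm 3.1 applied to the noise $\sigma W$ leaves a gap of at most $\gamma(v(\sigma)-v(0))+3\varepsilon$.*

*Proof.* The function $u=v-v(0)+\varepsilon$ is nondecreasing. On $[0,3/2]$ it takes values in $[\varepsilon,\Gamma+\varepsilon]$. Changing variables to $\ln\sigma$ and canceling the common part of the two integrals, we get

$$\int_{1/2}^1\ln\frac{u((1+\delta)\sigma)}{u((1-\delta)\sigma)}\,\frac{d\sigma}\sigma\le\ln\frac{1+\delta}{1-\delta}\cdot\ln\Big(1+\frac\Gamma\varepsilon\Big)\le\frac{\alpha\gamma}4 .$$

So the logarithm in the integrand exceeds $\gamma/2$ on a set of length at most $\alpha/2$. Elsewhere the ratio is at most $e^{\gamma/2}\le1+\gamma$, which gives the claim. ∎

### 4.2. A feasible strategy

The policy of Theorem 3.3 may violate constraints and pay the penalty. Under a Lipschitz form of relatively complete recourse, it can be repaired at no cost. This gives a counterpart of [22, Theorem 4.4].

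Suppose that the constraints have the stagewise form $A_tZ_{t-1}+B_tZ_t\le b_t+W_t$ for $t=1,\dots,T$. Here $Z_t$ denotes the block of stage $t$ decisions, $A_1=0$, and $W_t$ and all earlier information are known at stage $t$.

**Proposition 4.3.** *Assume that there are seminorms $|\cdot|_t$, with $|\cdot|_0=0$, that have the following property. For every scenario, every feasible trajectory ending with $z_{t-1}$, and all $y_{t-1},y_t$ in the unit cubes, some feasible next decision $z_t$ satisfies*

$$c_t^\top z_t+|z_t-y_t|_t\le c_t^\top y_t+|z_{t-1}-y_{t-1}|_{t-1}+L\,\|(A_ty_{t-1}+B_ty_t-b_t-W_t)^+\|_1 .$$

*Let $Y$ be the policy of Theorem 3.3. Then the strategy that minimizes $c_t^\top z+|z-Y_t|_t$ over the feasible decisions at each stage is feasible for (1.1), with expected cost at most $\overline v$.*

*Proof.* The minimizer satisfies the displayed inequality with $y=Y$. Summing over $t$, the seminorms telescope. So the cost of the strategy is at most $\varphi(Y,W)$ in every scenario. ∎

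## 5. Limits of exact bounds

### 5.1. Polyhedral approximations and convex oracles

Let $\xi$ be uniform on $\{-1,1\}^r$, and let $f(x)=\|x\|_1+x_1$. This function is convex and 2-Lipschitz for the $L_1$-norm, and $\mathbb E f(\sigma\xi)=\sigma r$. Let $\underline f$ be the maximum of $R$ supporting hyperplanes of $f$. For points $x^1,\dots,x^R\in[-2,2]^r$, let

$$\overline f(x)=\min\Big\{\sum_i\alpha_if(x^i)+2\Big\|x-\sum_i\alpha_ix^i\Big\|_1\ :\ \alpha\ge0,\ \sum_i\alpha_i=1\Big\}.$$

**Proposition 5.1.** *If $r\ge12$ and $R<e^{r/128}$, then*

$$\mathbb E\,\underline f(\xi)<\mathbb E f(\xi/2)-1\qquad\text{and}\qquad\mathbb E\,\overline f(\xi)>\mathbb E f(3\xi/2)+1 .$$

*Proof.* For any $R$ vectors $a^i\in[-2,2]^r$, the sub-Gaussian maximal inequality gives

$$\mathbb E\max_i\langle a^i,\xi\rangle\le2\sqrt{2r\ln R}<r/4 .$$

The supporting hyperplanes of $f$ are linear functions with slopes in $[-2,2]^r$. Hence $\mathbb E\,\underline f(\xi)<r/4\le r/2-1$.

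For $x\in\{-1,1\}^r$ and $y\in[-2,2]^r$, we have $f(y)\ge\langle x,y\rangle-2$ and $\|x-y\|_1\ge r-\langle x,y\rangle$. By convexity of $f$, it follows that $\overline f(x)\ge2r-2-\max_i\langle x^i,x\rangle$. Hence $\mathbb E\,\overline f(\xi)>7r/4-2\ge3r/2+1$. ∎

Consider the linear problem whose state in $[-2,2]^r$ records one sign at each stage, and which pays $f$ in one further stage. With $R$ cuts per stage, the lower bound of SDDP is at most $\mathbb E\,\underline f(\xi)$. The upper bound of dual SDDP is at least $\mathbb E\,\overline f(\xi)$, by [22, Proposition 4.2 and Lemma C.2]. Both methods thus need exponentially many cuts to reach (3.4) with $\delta=1/2$ and $\varepsilon=1$, whatever their trial points.

The obstruction is not specific to these two methods. The function $\overline f$ is convex and 2-Lipschitz, lies above $f$, and equals $f$ at every $x^i$. So it is consistent with the values and subgradients of $f$ at these points. An upper bound that uses only these data, and is valid for every convex 2-Lipschitz cost, must be at least $\mathbb E\,\overline f(\xi)$. This is the mechanism behind the curse of dimensionality for the integration of convex functions [13]. Theorem 3.3 therefore has no analogue for convex costs given by a first-order oracle.

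### 5.2. The dilation is needed

**Proposition 5.2.** *For every $r\ge3$, there is a function $g$ as in Corollary 3.2, with $r$ independent signs as factors and $\Gamma=O(r^2)$, and there is an $(r-1)$-wise independent law $\mathbb Q$, such that*

$$\mathbb E_{\mathbb Q}\,g(W)=0\qquad\text{and}\qquad\mathbb E\,g\big((1-\delta)W\big)\ge\tfrac12\quad\text{for all }\delta\in[0,1/r].$$

*Proof.* Call a sign vector even or odd according to the parity of its number of negative entries. For $w\in[-1,1]^r$, let

$$g_0(w)=\Big(\max_{a\text{ even}}\langle a,w\rangle-(r-2)\Big)^+ .$$

The maximum is the length of a longest path in a layered graph of width two, whose nodes record the parity. Introduce a potential in $[-r,r]$ for each node, with potential $0$ at the source. For each arc, require the potential to increase by at least the length $\pm w_i$ of the arc. Minimize a variable $\theta\in[0,r]$ that is required to be at least the even terminal potential minus $r-2$.

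Summing the constraints along a path shows that the penalty $L=1$ is exact. After rescaling the variables, $g_0$ is therefore a function $g$ of the required form, with $\Gamma=O(r^2)$.

The uniform law on odd vectors is $(r-1)$-wise independent, and $g_0$ vanishes on its support. If $\xi$ is even, then $g_0((1-\delta)\xi)\ge2-\delta r\ge1$. ∎

Thus the order of independence in Theorem 3.1 must be at least of order $1/\delta$.

## 6. Conclusion

For risk neutral linear problems with independent right-hand side factors, bounded variables, and a known exact penalty, exact bounds need not be exponentially expensive. Once a small dilation of the noise is accepted, any set of scenarios with polylogarithmic independence provides them, together with a policy of guaranteed penalized cost. The inner approximations of dual SDDP cannot give the same guarantee with fewer than exponentially many cuts.

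Three questions remain. The required order of independence lies between $\delta^{-1}$ and $\delta^{-3}$, up to logarithms, and the true exponent is unknown. A matrix version of Theorem 2.2 would extend the method to semidefinite constraints. Finally, the nested risk-averse problems of [31, 7] are not covered, since their multipliers can grow exponentially with the horizon.

## Appendix A. Gaussian space related proofs

*Proof of Lemma 2.3.* The operator $U_\tau$ maps $\mathcal H_h$ to itself. So it suffices to prove that $\Delta_h(U_\tau u)\le e^{-h\tau^{3/2}/7}$ when $\|u\|_4\le1$. By density, we may assume that $u$ is a real polynomial. Then $U_zu=\sum_ie^{-zi}J_iu$ is defined for all complex $z$.

We first show that $\|U_zu\|_4\le1$ when $|\arg z|\le\pi/3$. This is the classical sector estimate of [25]. Fix $|\vartheta|\le\pi/3$, and let $w=U_{se^{\mathrm i\vartheta}}u$ for $s\ge0$. Gaussian integration by parts gives, with a bilinear dot product,

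$$\frac{d}{ds}\mathbb E|w|^4=-4\operatorname{Re}\Big(e^{\mathrm i\vartheta}\,\mathbb E\big[\nabla w\cdot\nabla(w\bar w^2)\big]\Big)=-4\operatorname{Re}\Big(e^{\mathrm i\vartheta}\,\mathbb E\big[\bar w^2\,\nabla w\cdot\nabla w+2|w|^2|\nabla w|^2\big]\Big).$$

The right-hand side is at most $-4(2\cos\vartheta-1)\,\mathbb E[|w|^2|\nabla w|^2]\le0$, which proves the estimate.

By the Hahn–Banach theorem, there is a function $\psi$ with $\|\psi\|_{4/3}\le1$, orthogonal to $\mathcal H_h$, such that $\mathbb E[\psi\,U_\tau u]=\Delta_h(U_\tau u)$. The function $\Phi(z)=\mathbb E[\psi\,U_zu]$ is entire, and $|\Phi|\le1$ on the sector $|\arg z|\le\pi/3$.

On the arc $|z|=2$ of this sector, we have $\operatorname{Re}z\ge1$. Let $u_>=\sum_{i>h}J_iu$ and $t_0=\frac12\ln3$. Inequality (2.1) also holds for complex functions, because $|U_tw|\le U_t|w|$. On the arc, it gives

$$|\Phi(z)|\le\|U_zu_>\|_4\le\|U_{z-t_0}u_>\|_2\le e^{-(1-t_0)h}.$$

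Now consider $\Phi(z)\exp(hz^{3/2}/7)$. It is holomorphic inside the truncated sector and continuous up to its boundary. Its modulus is at most $1$ on the two rays, where $\operatorname{Re}z^{3/2}=0$. Its modulus is at most $1$ on the arc, because $2^{3/2}/7<1-t_0$. The maximum principle at $z=\tau$ gives the result. ∎

*Proof of Lemma 2.4.* Let $f=U_ty$, and fix $x$. Set

$$Y(G)=y\big(e^{-t}x+\sqrt{1-e^{-2t}}\,G\big),\qquad\omega=(e^{2t}-1)^{-1/2}\le(2t)^{-1/2}.$$

A shift of the Gaussian variable gives

$$f(x+u)=\mathbb E\big[Y(G)\,e^{\omega\langle u,G\rangle-\omega^2|u|^2/2}\big].$$

Hence $\nabla^jf(x)=\omega^j\,\mathbb E[Y(G)\,\mathrm{He}_j(G)]$, where $\mathrm{He}_j$ is the Hermite tensor of order $j$. For a symmetric tensor $A$ of unit norm, $\langle\mathrm{He}_j(G),A\rangle$ lies in the $j$th chaos and has $L^2$ norm $\sqrt{j!}$. Therefore

$$|\nabla^jf(x)|\le\omega^j\sqrt{j!}\,\|J_jY\|_2 .$$

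Take $p=1+1/\lambda\le2$. By (2.1), $\|J_jY\|_2\le\lambda^{j/2}\|Y\|_p$. Since $Y\le1$ and $\mathbb E\,Y=f(x)\ge\eta$,

$$\|Y\|_p\le f(x)^{1/p}\le f(x)\,\eta^{-1/\lambda}=e\,f(x).$$

The tensors $A_j=\nabla^jf(x)/(j!\,f(x))$ thus satisfy $|A_j|\le e\,(\lambda/2t)^{j/2}$. By the choice of $s$,

$$\sum_{j\ge1}s^j|A_j|\le e\sum_{j\ge1}8^{-j}\le\tfrac12 .$$

Composing the Taylor series of $f$ with that of the square root gives

$$\frac{\nabla^\nu F(x)}{\nu!}=F(x)\sum_{i\ge1}\binom{1/2}{i}\sum_{\substack{j_1+\dots+j_i=\nu\\ j_1,\dots,j_i\ge1}}\operatorname{Sym}\big(A_{j_1}\otimes\dots\otimes A_{j_i}\big).$$

Symmetrization does not increase the norm, and the norm of a tensor product is the product of the norms. Since $F\le1$ and $\big|\binom{1/2}{i}\big|\le1$, we conclude that $s^\nu|\nabla^\nu F(x)|/\nu!\le\sum_{i\ge1}2^{-i}=1$. ∎

## Appendix B. Discretization related proof

*Proof of Lemma 2.6.* We use the rotation argument of Maurey and Pisier, as in [23]. Write $e^{-t}=\cos\vartheta$ with $\vartheta\in[0,\pi/2)$. Since $\cos\vartheta\le e^{-\vartheta^2/2}$, we have $\vartheta\le\sqrt{2t}$.

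Along the path $\alpha\mapsto G\cos\alpha+G''\sin\alpha$, the position and the velocity are independent standard Gaussian vectors. For a piecewise linear Lipschitz function $\phi$, integration over $[0,\vartheta]$ therefore gives

$$\mathbb E|\phi(G)-\phi(G')|\le\vartheta\sqrt{2/\pi}\ \mathbb E|\nabla\phi(G)| . \tag{B.1}$$

In this proof $G_i$ denotes the $i$th coordinate of $G$. Let $\Lambda=G_1-\max_{i>1}G_i$, and take $\phi=\operatorname{clip}(\Lambda/u)$ with $u>0$. Then $|\nabla\phi|$ equals $\sqrt2/u$ on $\{0<\Lambda<u\}$ and vanishes almost everywhere outside this set. Shifting $G_1$ by $u$, we get

$$\Pr[0<\Lambda\le u]=\mathbb E\Big[\mathbf 1_{\Lambda>0}\big(1-e^{-uG_1-u^2/2}\big)\Big]\le\frac{u\,\mathbb E\max_iG_i+u^2/2}{D}\le\frac{u\sqrt{2\ln D}+u^2/2}{D}.$$

Let $u\to0$ in (B.1). The probability that the first coordinate is the largest in exactly one of $G$ and $G'$ is then at most $2\vartheta\sqrt{2\ln D/\pi}\,/D$. Summing over the $D$ coordinates counts each change of position twice. So the probability of a change is at most $\vartheta\sqrt{2\ln D/\pi}\le\sqrt{2t\ln D}$. ∎
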